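# Bounding the Robustness of Network Scale-Up Method (NSUM) Estimators: A Sharp Factor of Two in Assortative Block Models with Representative Probe Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunke, Laga, Niu, and McCormick found that the average of respondents' ratios (the RA estimator) is often less biased than the usual ratio of averages (RR) in an assortative two-group block model. We determine how much further any estimator can go in assortative (positive semidefinite) block models with an unknown number of blocks. We consider surveys of a large population that use representative probe groups and do not record respondents' own status. Every distribution of responses is produced by some assortative network whose prevalence equals the limit of RA. Hence, as sample size and degrees grow, no estimator reduces the worst-case bias of RA, over the assortative networks with a given response distribution, by more than a factor of two. This factor is attained, and RR has no such bound. We find the exact set of prevalences compatible with the responses, and an estimator that attains the minimax bias in the same limit. We also find this set for the symmetric two-group model with a probe group disjoint from the hard-to-reach group.

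## 1 Introduction

Some groups cannot be counted by asking people whether they belong to them, because membership is rare or stigmatized. Social networks offer two ways around this. Link-tracing designs recruit members of the group through one another (Salganik and Heckathorn 2004). The network scale-up method (NSUM) asks an ordinary sample how many members of the group they know, and divides by an estimate of how many people they know in all (Bernard et al. 1991; Killworth et al. 1998). The answers are called aggregated relational data (ARD).

The division is justified when people mix at random. Departures from random mixing, known as barrier effects, cause a bias that persists in large samples. Kunke et al. (2023) showed that this bias depends on the order in which one divides and averages. In an assortative two-group block model, and on Facebook networks, the rarely used RA estimator often beats the standard RR estimator. They suggested considering RA as a default, and they asked how well its bias can be characterized and corrected.

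This paper answers that question for assortative block models with any number of blocks. We fix the distribution of the responses and judge an estimator by its worst bias over the assortative networks that produce it. For representative probe groups, and in the limit of large samples and degrees, we prove the following.

1. The limit of RA is always the true prevalence of one of these networks. No estimator can therefore improve on RA by more than a factor of two. No other ratio of averages is within any constant factor of the optimum.
2. The compatible prevalences form an interval, and we give a formula for its endpoints. Estimating its midpoint attains the minimax bias.
3. In a strictly assortative two-group model, the interval runs exactly from the true prevalence to the limit of RA. So half of the worst-case bias of RA can be removed there, and no more.

Section 2 defines the estimators and reviews earlier work. Section 3 sets out the model, and Section 4 states the general results. Section 5 treats the two-group model, including the non-representative probe group that Kunke et al. analyze. Section 6 discusses the scope of the results. Proofs are in the appendices.

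## 2 NSUM estimators

Let $H$ be the hard-to-reach group, $L$ its complement, and $r$ the prevalence of $H$. Respondent $i=1,\dots,n$ reports $Y_{iH}$ contacts in $H$. The respondent also reports $Y_{ig}$ contacts in each of $k$ probe groups with known prevalences $r_g>0$. The degree is estimated by a ratio of averages (R) or by an average of ratios (A):

$$\hat D_i=\frac{\sum_g Y_{ig}}{\sum_g r_g}\qquad\text{or}\qquad \hat D_i=\frac1k\sum_g\frac{Y_{ig}}{r_g}.$$

The same choice arises for the prevalence. With the first degree estimate, it gives

$$\hat r_{\rm RR}=\min\Big\{1,\frac{\sum_iY_{iH}}{\sum_i\hat D_i}\Big\},\qquad \hat r_{\rm RA}=\frac1n\sum_iT_i,\qquad T_i=\min\Big\{1,\frac{Y_{iH}}{\hat D_i}\Big\}.$$

We cap ratios at 1 and read $0/0$ as 0, which is one of the conventions of Kunke et al. The second degree estimate gives their AR estimator and the AA estimator of Habecker et al. (2015). Our proofs cover both degree estimates, so each statement about RA or RR also holds for AA or AR, respectively.

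Earlier work describes the bias of particular estimators. Feehan and Salganik (2016) express the bias of RR through the degree ratio, the mean degree in $H$ divided by the overall mean degree. They correct it with a second survey of $H$. Laga et al. (2023) predict the degree ratio from the probe groups, assuming that all groups have barrier effects of a common form. Nettasinghe and Krishnamurthy (2018) and Alipourfard et al. (2020) analyze the bias of averages of neighborhood shares in terms of the underlying network, which an ARD survey does not reveal.

The closest lower bound is due to Díaz-Aranda et al. (2025). They construct a graph on $N$ nodes on which every deterministic estimator can be wrong by a factor of $\sqrt{(N-1)/2}$. No two members of $H$ are linked in that example, and their upper bounds are for networks without barrier effects. The assortative case lies between the two. Other recent theory for ARD concerns link probabilities (Tseng 2026) and community recovery (Davison and Ward 2026). Ali (2026) finds the minimax exponent for estimating a mean latent proportion from Poisson counts with bounded means. That proportion is the quantity $\theta_{\rm A}$ below, and our question is how it relates to $r$.

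We borrow two ideas. The network built for Theorem 1 is an analogue of the neighborhood model of ecological inference (Freedman et al. 1991), which also appears as an endpoint of the sharp bounds of Elzayn et al. (2025). The principle that an answer consistent with the data is optimal up to a factor of two is standard in optimal recovery (Traub et al. 1988). To our knowledge, it has not been shown before that RA is such an answer, nor has the set of all such answers been found.

## 3 A framework for studying all estimators under barrier effects

A **block model** $M$ has finitely many blocks $b$, with population shares $\mu_b>0$. Each block lies in $H$ ($\chi_b=1$) or in $L$ ($\chi_b=0$), so the prevalence is $r(M)=\sum_b\mu_b\chi_b$. Each of $N$ people is assigned to a block independently. People in blocks $b$ and $c$ are then linked independently with probability $\lambda W_{bc}/N$. Here $W$ is symmetric with nonnegative entries, and $\lambda$ sets the scale of the degrees. Put

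$$d_b=\sum_cW_{bc}\mu_c,\qquad q_b=\frac1{d_b}\sum_cW_{bc}\mu_c\chi_c,$$

and assume $d_b>0$. A person in block $b$ has about $\lambda d_b$ contacts, and a share $q_b$ of them are in $H$.

We call $M$ **assortative** if $W$ is positive semidefinite. Equivalently, no numerical trait of the blocks is negatively correlated across the two ends of a random link, so no such trait is dissortative in the sense of Newman (2003). Kunke et al. take two blocks with $W_{HH}=W_{LL}=aW_{HL}$. There the condition is $a\ge1$, which is their assortative range together with random mixing.

The probe groups are **representative** if each person's set $s$ of probe memberships is drawn independently of everything else, with known probabilities $\kappa_s$. We assume this except where stated. It leaves the barrier effects of $H$ as the only source of limiting bias.

We work in the limit $N\to\infty$, for which Appendix A gives an error bound. In this limit respondents are independent. A respondent in block $b$ has independent Poisson numbers of contacts with memberships $s$, with means

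$$\lambda d_bq_b\kappa_s\ \text{ in } H,\qquad \lambda d_b(1-q_b)\kappa_s\ \text{ in } L. \tag{1}$$

An **estimator** is any $[0,1]$-valued function of all these counts, possibly randomized. It may thus use the true degrees. It does not see respondents' blocks or their own membership in $H$.

The **profile** $F$ of $M$ is the distribution of $(d,q)=(d_b,q_b)$ for a random person. By (1), models with the same profile produce the same distribution of responses. Conversely, for a given $\lambda$, the factorial moments of the counts determine $F$. As $n,\lambda\to\infty$, the RA and RR estimators converge to

$$\theta_{\rm A}=E_F[q]\qquad\text{and}\qquad\theta_{\rm R}=\frac{E_F[dq]}{E_F[d]}.$$

More precisely, Appendix A shows that for all $n$ and $\lambda$,

$$\big\{E(\hat r_{\rm RA}-\theta_{\rm A})^2\big\}^{1/2}\le\varepsilon:=\frac1{2\sqrt n}+2\sqrt{\frac\nu\lambda}\;E_F[d^{-1/2}]. \tag{2}$$

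The constant $\nu$ depends only on the probe groups and the degree estimate. For a single probe group $K$ it is $1/r_K$.

Let $\mathcal A(F)$ be the set of assortative models with profile $F$, and let

$$I(F)=\{r(M):M\in\mathcal A(F)\}.$$

This is the identified set for the prevalence (Manski 2003). We write $|I(F)|$ for its diameter.

The profile omits the **allocation** $h=h(d,q)$, the fraction of the people at each atom of $F$ who belong to $H$. The prevalence is $E_F[h]$. Counting the links between $H$ and $L$ from both sides gives $E_F[hd(1-q)]=E_F[(1-h)dq]$, that is,

$$E_F[d(h-q)]=0. \tag{3}$$

This is the reciprocity identity used by Salganik and Heckathorn (2004).

## 4 Analytical results on worst-case bias and RMSE

Throughout this section the probe groups are representative, and $F$ is any finitely supported distribution on $(0,\infty)\times[0,1]$. We first compare the root mean squared error (RMSE) of RA with the bias of an arbitrary estimator. We then find the optimum exactly.

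**Theorem 1.**

(a) *For every $F$, there is an assortative model with profile $F$ and prevalence $\theta_{\rm A}$.*

(b) *For every $F$, $n$ and $\lambda$, and every estimator $\hat r$,*

$$\sup_{M\in\mathcal A(F)}{\rm RMSE}_M(\hat r_{\rm RA})\ \le\ |I(F)|+\varepsilon\ \le\ 2\sup_{M\in\mathcal A(F)}|{\rm Bias}_M(\hat r)|+\varepsilon .$$

(c) *Let $\theta(F)=E_F[f(d,q)]/E_F[w(d,q)]$ for fixed functions $f$ and $w>0$. Suppose there is a finite $C$ such that $\sup_{r\in I(F)}|\theta(F)-r|\le C|I(F)|$ for all $F$. Then $w$ is constant and $\theta=\theta_{\rm A}$.*

We call the model in (a) the **twin** of $F$. It places the people at each atom $(d,q)$ in a separate community that has prevalence $q$ and mixes at random. Any correction that changes the limit of RA therefore creates bias in an assortative network that the survey cannot distinguish from the true one.

Part (b) holds for each profile separately, and the competing estimator may be chosen with knowledge of $F$. It also holds for any other class of models with profile $F$ that contains the twin, with $I(F)$ defined by that class. So it does not depend on our particular definition of assortativity. Part (c) rules out RR and every compromise that weights respondents by a nonzero power of their degree.

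We now determine $I(F)$. Define the convex cone

$$\Phi=\{\varphi:[0,1]\to\mathbb R\ \text{Lipschitz}:\ t\varphi(t)\text{ is convex and }(1-t)\varphi(t)\text{ is concave}\}.$$

It contains all constants and the function $\varphi(t)=t$. Its members are nondecreasing, because $\varphi(t)$ is the slope of a chord from the origin of a convex function. Let $\ell_q(u)=\max\{(1-q)u,-qu\}$ be the check loss of Koenker and Bassett (1978).

**Theorem 2.** *Let $F$ have $J$ atoms, and let $h$ map them into $[0,1]$.*

(a) *Some assortative model has profile $F$ and allocation $h$ if and only if*

$$E_F[d\,(h-q)\,\varphi(q)]\ge0\qquad\text{for all }\varphi\in\Phi. \tag{4}$$

*The model can be chosen with at most $2J$ blocks, and with $W$ a sum of matrices $\xi\xi^{\top}$ in which $\xi$ has nonnegative entries.*

(b) *The identified set is $I(F)=[\theta_{\rm A}-B_-,\ \theta_{\rm A}+B_+]$, where*

$$B_\pm=\inf_{\varphi\in\Phi}E_F\big[\ell_q\big(d\,\varphi(q)\pm1\big)\big]. \tag{5}$$

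(c) *If assortativity is not required, some block model has profile $F$ and allocation $h$ if and only if (3) holds.*

Since $\ell_q(d\varphi\pm1)=d\,\ell_q(\varphi\pm1/d)$, the largest possible bias of RA in each direction is the residual loss in a shape-constrained regression of $\mp1/d$ on $q$. A simpler bound, which follows from (4), is

$$B_\pm^2\le E_F[dq(1-q)]\,\Big(E_F[1/d]-\frac1{E_F[d]}\Big). \tag{6}$$

So RA is accurate when the harmonic and arithmetic mean degrees are close. It is also accurate when nearly everyone's contacts lie almost wholly inside or almost wholly outside $H$.

The form of $W$ in (a) describes people who mix at random within overlapping social settings, as in Feld (1981). Assuming this mechanism is stronger than assuming assortativity, but by (a) it gives the same identified set.

Part (c) shows why assortativity matters for the choice between RA and RR. Both $h=q$ and the constant $h=\theta_{\rm R}$ satisfy (3), so without assortativity the responses refute neither limit. Under assortativity they can refute $\theta_{\rm R}$, as Section 5 shows, but never $\theta_{\rm A}$.

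Formula (5) also gives the best correction. Let $\bar D$ be the mean of the $\hat D_i$, and put $\tau=\min\{n,\bar D\}^{1/4}$. Let $\Phi_\tau$ consist of the members of $\Phi$ whose supremum norm and Lipschitz constant are at most $\tau$. Define

$$\hat B_\pm=\inf_{\varphi\in\Phi_\tau}\frac1n\sum_i\ell_{T_i}\Big(\frac{\hat D_i}{\bar D}\,\varphi(T_i)\pm1\Big),\qquad \hat r_{\rm mid}=\hat r_{\rm RA}+\frac{\hat B_+-\hat B_-}2 .$$

We set $\hat B_\pm=0$ if $\bar D=0$, and we clip $\hat r_{\rm mid}$ to $[0,1]$. This estimator needs no knowledge of $F$, $\lambda$ or the number of blocks.

**Theorem 3.** *Fix $F$. For all $n$ and $\lambda$, every estimator has worst-case absolute bias at least $(B_++B_-)/2$ over $\mathcal A(F)$. As $n,\lambda\to\infty$ at any relative rate,*

$$\sup_{M\in\mathcal A(F)}{\rm RMSE}_M(\hat r_{\rm mid})\to\frac{B_++B_-}2 .$$

## 5 Two-group block model example

Suppose the responses come from a model whose two blocks are $H$ and $L$, and the analyst knows only that the network is assortative.

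**Theorem 4.** *Let the probe groups be representative, and let $0<r<1$ and $W_{HH}W_{LL}>W_{HL}^2>0$. Put $\rho=q_H-q_L$. Then $0<\rho<1$,*

$$\theta_{\rm A}-r=(1-\rho)(\theta_{\rm R}-r),$$

*and $I(F)$ is the closed interval with endpoints $r$ and $\theta_{\rm A}$. If $d_H\ne d_L$, the limiting worst-case biases of $\hat r_{\rm mid}$, $\hat r_{\rm RA}$ and $\hat r_{\rm RR}$ over $\mathcal A(F)$ are positive and stand in the ratio*

$$1\ :\ 2\ :\ \frac2{1-\rho}.$$

The number $\rho$ is the assortativity coefficient of $H$. The factor of two in Theorem 1 is thus attained by every such model with unequal degrees. The factor for RR is unbounded, since $\rho\to1$ as $a\to\infty$ in the model of Kunke et al.

Their calculations use a single probe group $K\subset L$, which is not representative. To treat this design, let each member of $L$ belong to $K$ independently with probability $r_K/(1-r)$. This restricts the models to $r\le1-r_K$. Suppose only $Y_{iH}$ and $Y_{iK}$ are reported. Given the respondent's block, they are independent Poisson counts with means $\lambda y$ and $\lambda r_Kz$, where

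$$y=dq,\qquad z=\frac{d(1-q)}{1-r}.$$

Let $G$ be the distribution of $(y,z)$. Let $I_K(G)$ be the set of prevalences of assortative models, with any number of blocks, that share this $G$.

Here $\hat D_i=Y_{iK}/r_K$ misses the contacts in $H$. If the prevalence were $\theta$, the appropriate degree estimate would be $Y_{iH}+(1-\theta)\hat D_i$. We can ask that the average of ratios computed with these degrees return $\theta$. This leads to the functions

$$\psi(\theta)=E_G\Big[\frac z{y+(1-\theta)z}\Big],\qquad \hat\psi(\theta)=\frac1n\sum_i\frac{\hat D_i}{Y_{iH}+(1-\theta)\hat D_i},$$

where $0/0$ is now read as 1. The **self-consistent** estimator $\hat r_{\rm S}$ is the least $\theta\in[0,1-r_K]$ with $\hat\psi(\theta)\ge1$, or $1-r_K$ if there is none.

**Theorem 5.** *Consider the design with $K\subset L$.*

(a) *Let $G$ come from any block model with $E_G[y]>0$ and $\psi(1-r_K)>1$. Then $\psi(\theta)=1$ has a unique root $\theta_{\rm S}$ in $(0,1-r_K)$, and $\theta_{\rm S}\in I_K(G)$. As $n,\lambda\to\infty$, $\hat r_{\rm S}\to\theta_{\rm S}$ in probability. Over the assortative models that share $G$, its limiting worst-case RMSE is at most twice the worst-case absolute bias of any estimator.*

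(b) *Take two blocks with $W_{HH}=W_{LL}=a>1$, $W_{HL}=1$ and $0<r<\min\{1/2,\,1-r_K\}$. Then the conditions of (a) hold, and*

$$I_K(G)=[\theta_{\rm S},\,r],$$

*where $\theta_{\rm S}$ is the smaller root of*

$$Q(\theta)=a\theta^2-\big[a+r(a^2+1)\big]\theta+r+r^2(a^2+a-1).$$

*The limit of RR lies strictly below this interval. The limit of RA lies in it if and only if $a\le(1-r)/r$.*

The condition on $\psi$ in (a) says that, on average, more than a fraction $r_K$ of a person's contacts in $H\cup K$ are in $K$.

By (b), in the setting of Kunke et al., RA is within a factor of two of the optimum whenever $1<a\le(1-r)/r$. Table 1 gives some values.

**Table 1.** Theorem 5(b) with true prevalence $r=5\%$. Entries other than $a$ are percentages. The last column is half the length of the identified set. Every estimator has at least this worst-case bias at every sample size. Without the cap on ratios, the RA entry for $a=50$ would be 12.6.

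| $a$ | Limit of RR | Limit of RA | Identified set | Unavoidable bias |
|---|---|---|---|---|
| 2 | 2.69 | 2.88 | [2.85, 5] | 1.08 |
| 5 | 1.25 | 2.20 | [1.98, 5] | 1.51 |
| 10 | 0.76 | 2.98 | [2.17, 5] | 1.41 |
| 50 | 0.36 | 5.10 | [3.71, 5] | 0.65 |

For $a=10$, the twin consists of two randomly mixing communities. One holds 5% of the population and has prevalence 33.8%. The other has prevalence 0.51%. The overall prevalence is 2.17%, yet the responses have the same distribution as in the two-group model with prevalence 5%.

## 6 Discussion

These results support the suggestion of Kunke et al. that RA be considered as a default. With representative probe groups and large samples and degrees, its worst-case bias under assortativity is within a factor of two of the best possible, for every distribution of responses. This does not mean that RA is closer than RR to the truth in each individual network.

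The lower bound depends on the number of blocks being unknown. An analyst who knew that the model in Theorem 4 had exactly two blocks could read $r$ from $F$, as the mass of the atom with the larger $q$. The twin has only four blocks, however, so the responses cannot confirm the two-block assumption.

A larger improvement requires further assumptions or further data. Possible sources are respondents' own status, a sample from $H$, or probe groups whose barrier effects are related to those of $H$, as in Laga et al. (2023). Appendix B extends the twin construction to arbitrary probe groups whose average contact shares equal their known prevalences. We have not found the identified set for general probe groups.

Finally, we assume accurate reports and a sample that is small relative to the population. Within model (1) the lower bounds hold at all degrees, but the matching upper bounds need large probe counts. Theorem 3 holds for each fixed profile and gives no rate. The performance of $\hat r_{\rm mid}$ and $\hat r_{\rm S}$ in surveys of ordinary size remains to be studied.

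# Appendices

Appendix A derives the Poisson model and the bound (2). Appendix B constructs the twin and proves Theorem 1. Appendix C proves Theorem 2 and the bound (6). Appendix D proves Theorem 3, and Appendix E proves Theorems 4 and 5. The atoms of $F$ are written $(d_j,q_j)$, with masses $m_j$.

## A Relating the block and Poisson models

Consider a population of size $N\ge\lambda\bar W$, where $\bar W=\max_{b,c}W_{bc}$. Take a simple random sample of $n$ people without replacement, and condition on their blocks. Put $p=n\lambda\bar W/N$.

Each non-respondent independently contributes a vector $X$ to the respondents' counts. Its mean is $1/N$ times the vector of means in (1). Its coordinate sum $|X|$ satisfies $E[|X|(|X|-1)]\le p^2$. Hence $P(|X|\ge2)\le p^2/2$, and the probabilities of the unit vectors fall short of the corresponding means by at most $p^2$ in total.

The same statements hold for a vector of independent Poisson counts with the same mean. The two vectors are therefore within total variation distance $3p^2$.

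Model (1) is a sum of $N$ such Poisson vectors. The $n$ extra vectors all vanish except with probability at most $np$. A link between two respondents occurs with probability at most $np/2$. So the survey is within total variation distance

$$3Np^2+\tfrac32np\ \le\ \frac{3n^2\lambda\bar W(1+\lambda\bar W)}N$$

of model (1). This also bounds the change in the bias of any estimator. The argument applies equally to the design with $K\subset L$.

**Proof of (2).** Either degree estimate is a sum, over the respondent's contacts, of a weight $\omega(s)$ with $\sum_s\kappa_s\omega(s)=1$. Put $\nu=\sum_s\kappa_s\omega(s)^2\ge1$. Given the respondent's $(d,q)$, let $Y'=Y_{iH}/(\lambda d)$ and $D'=\hat D_i/(\lambda d)$. These have means $q$ and $1$, and variances $q/(\lambda d)$ and $\nu/(\lambda d)$. We claim that

$$|T_i-q|\le|Y'-q|+|D'-1|.$$

If $D'=0$, the right side is at least 1. If $D'>0$ and $Y'\le D'$, then $T_i-q=T_i(1-D')+(Y'-q)$. If $Y'>D'$, then $0\le T_i-q=1-q\le(1-D')+(Y'-q)$. This proves the claim, and so

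$$E|T_i-q|\le2\sqrt{\nu/\lambda}\;E_F[d^{-1/2}]. \tag{7}$$

The $T_i$ are independent with variance at most $1/4$, which gives (2). The convergence of $\hat r_{\rm RR}$ follows from Chebyshev's inequality applied to its numerator and denominator. ∎

## B The twin network and the factor of two

**Proof of Theorem 1(a).** For each atom $j$, create a block in $H$ with share $m_jq_j$ and a block in $L$ with share $m_j(1-q_j)$. Omit any block of share zero. Set $W_{bc}=d_j/m_j$ when $b$ and $c$ both come from atom $j$, and $W_{bc}=0$ otherwise.

The matrix $W$ is a direct sum of constant positive matrices, so it is positive semidefinite. A block from atom $j$ has $d_b=d_j$ and $q_b=q_j$, so the profile is $F$. The prevalence is $\sum_jm_jq_j=\theta_{\rm A}$. ∎

**Proof of Theorem 1(b).** By (a), $|\theta_{\rm A}-r(M)|\le|I(F)|$ for every $M\in\mathcal A(F)$. The first inequality follows from (2) and the triangle inequality.

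The expectation of $\hat r$ is the same under all $M\in\mathcal A(F)$. The supremum of its distances to the points of $I(F)$ is at least $|I(F)|/2$. This gives the second inequality. ∎

**Proof of Theorem 1(c).** In an assortative model $W_{bb}>0$ for every $b$. Otherwise positive semidefiniteness would force row $b$ to vanish, contrary to $d_b>0$. It follows that a block with $q_b\in\{0,1\}$ has $\chi_b=q_b$.

If $F$ has one atom, (3) gives $h=q$, so $I(F)=\{q\}$. The hypothesis then gives $f(d,q)=q\,w(d,q)$ for all $(d,q)$.

Next let $F$ put equal masses on $(d,q)$ and $(d',x)$, where $x\in\{0,1\}$ and $q\ne x$. The allocation is $x$ at the second atom, and so by (3) it is $q$ at the first. Thus $I(F)=\{(q+x)/2\}$, and the hypothesis gives

$$\frac{q\,w(d,q)+x\,w(d',x)}{w(d,q)+w(d',x)}=\frac{q+x}2 .$$

Hence $w(d,q)=w(d',x)$. In particular $w(d,q)=w(1,0)$ for $q>0$, and $w(d,0)=w(1,1)=w(1,0)$. So $w$ is constant. ∎

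**Other probe groups.** Suppose the probe groups are arbitrary unions of blocks of $M$. For each pair with $W_{bc}>0$, create a block $(b,c)$ with share $\mu_bW_{bc}\mu_c/d_b$ and with all the group memberships of $c$. Link $(b,c)$ to $(b,c')$ with weight $d_b/\mu_b$, and set all other weights to zero. This model is assortative.

The blocks $(b,\cdot)$ have total share $\mu_b$. Their members expect $\lambda W_{bc}\mu_c$ contacts in $(b,c)$, so the responses are distributed as under $M$. The prevalence of each group in the new model is its average contact share under $M$.

If those shares equal the known prevalences of the probe groups, the two models cannot be distinguished. Every estimator then has absolute bias at least $|\theta_{\rm A}-r(M)|/2$ under one of them.

## C Derivation of the identified set

We use two standard facts. First,

$$ut^2+\gamma\, t(1-t)+v(1-t)^2\ge0\ \text{ on }[0,1]\iff u\ge0,\ v\ge0,\ \gamma\ge-2\sqrt{uv}. \tag{8}$$

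Second, consider a continuous function on a product of two convex subsets of Euclidean spaces, one of them compact. If it is convex in the minimizing variable and concave in the maximizing variable, the infimum and supremum may be exchanged (Sion 1958).

For a block model put $V_{bc}=\mu_b\mu_cW_{bc}$. Then $V$ is positive semidefinite if and only if $W$ is. The definitions of $d_b$ and $q_b$ say that

$$\sum_{c:\chi_c=1}V_{bc}=\mu_bd_bq_b=:\sigma_{b1},\qquad\sum_{c:\chi_c=0}V_{bc}=\mu_bd_b(1-q_b)=:\sigma_{b0}. \tag{9}$$

**Proof of Theorem 2(a): necessity.** Let $M$ be assortative and let $\varphi\in\Phi$. For each block $b$, the function $t\mapsto(\chi_b-t)\varphi(t)$ is concave and Lipschitz on $[0,1]$. So it has an affine majorant $A_b$ that touches it at $q_b$. By (9) and the symmetry of $V$,

$$E_F[d(h-q)\varphi(q)]=\sum_b\mu_bd_bA_b(q_b)=\frac12\sum_{b,c}V_{bc}Z_{bc},\qquad Z_{bc}=A_b(\chi_c)+A_c(\chi_b).$$

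The majorized function vanishes at $t=\chi_b$, so $A_b(\chi_b)\ge0$. Put $v_b=\sqrt{A_b(1)}$ for blocks in $H$, and $v_b=-\sqrt{A_b(0)}$ for blocks in $L$.

If $\chi_b=\chi_c$, then $Z_{bc}=v_b^2+v_c^2\ge2v_bv_c$. If $\chi_b=1$ and $\chi_c=0$, then for $t\in[0,1]$,

$$v_b^2t^2+Z_{bc}\,t(1-t)+v_c^2(1-t)^2=tA_b(t)+(1-t)A_c(t)\ge t(1-t)\varphi(t)-(1-t)t\varphi(t)=0.$$

By (8), $Z_{bc}\ge2v_bv_c$ in this case too. Since $V$ has nonnegative entries and is positive semidefinite,

$$\frac12\sum_{b,c}V_{bc}Z_{bc}\ge v^\top Vv\ge0 .\qquad∎$$

The converse rests on the following lemma.

**Lemma.** *Let $A_1,\dots,A_J$ and $A'_1,\dots,A'_J$ be affine functions such that $tA_j(t)+(1-t)A'_l(t)\ge0$ for all $j$, $l$ and $t\in[0,1]$. Then there is a $\varphi\in\Phi$ with*

$$(1-t)\varphi(t)\le A_j(t)\quad\text{and}\quad-t\varphi(t)\le A'_l(t)\qquad\text{for all } j,\ l\text{ and }t\in[0,1].$$

*Proof.* By (8) we can write $A_j(t)=\alpha_j^2t+\gamma_j(1-t)$ and $A'_l(t)=\beta_l^2(1-t)+\delta_lt$, where $\alpha_j,\beta_l\ge0$ and

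$$2\alpha_j\beta_l+\gamma_j\ge-\delta_l. \tag{10}$$

Put $\alpha_0=0$ and $\gamma_0=\max_l(-\delta_l)$, so that (10) also holds for $j=0$. Let $P$ be the convex hull of the points $(\alpha_j,\gamma_j)$ for $0\le j\le J$. For $\beta\ge0$ define

$$\Gamma(\beta)=\min_{(\alpha,\gamma)\in P}(2\alpha\beta+\gamma)=\min_{0\le j\le J}(2\alpha_j\beta+\gamma_j).$$

By (10), $\Gamma(\beta_l)\ge-\delta_l$. The finitely many slopes $2\alpha_j$ are nonnegative and one of them is zero, so $\Gamma$ is constant beyond some $\bar\beta$.

For $0<t<1$ put $x=t/(1-t)$, and define

$$\varphi(t)=\min_{(\alpha,\gamma)\in P}(\alpha^2x+\gamma).$$

For $\alpha\ge0$ we have $\alpha^2x=\max_{\beta\ge0}(2\alpha\beta-\beta^2/x)$. The minimax theorem therefore gives $\varphi(t)=\sup_{\beta\ge0}\{\Gamma(\beta)-\beta^2/x\}$, and this supremum may be restricted to $[0,\bar\beta]$. Multiplying the two expressions for $\varphi$ by $1-t$ and by $t$ respectively,

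$$(1-t)\varphi(t)=\min_{(\alpha,\gamma)\in P}\{\alpha^2t+\gamma(1-t)\},\qquad t\varphi(t)=\max_{0\le\beta\le\bar\beta}\{t\,\Gamma(\beta)-(1-t)\beta^2\}.$$

The first function is concave and at most $A_j$. The second is convex and at least $t\,\Gamma(\beta_l)-(1-t)\beta_l^2\ge-A'_l(t)$. Both are envelopes of affine functions with bounded slopes, so both are Lipschitz. Their sum $\varphi$ is therefore Lipschitz, and it extends continuously to $[0,1]$ with all the required properties. ∎

**Proof of Theorem 2(a): sufficiency.** Suppose $h$ satisfies (4). For each atom $j$, introduce a block $jH$ in $H$ with share $m_jh_j$ and a block $jL$ in $L$ with share $m_j(1-h_j)$. Zero shares are allowed for now. Assign the values $(d_j,q_j)$ to both blocks, and define $\sigma\in\mathbb R^{4J}$ by the right sides of (9). For a matrix $V$ indexed by these blocks, let $S(V)\in\mathbb R^{4J}$ list the left sides of (9).

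Let $\mathcal C$ be the convex cone generated by the vectors $S(\xi\xi^\top)$, where

$$\xi=t\,e_{jH}+(1-t)\,e_{lL},\qquad1\le j,l\le J,\quad0\le t\le1,$$

and $e_b$ is the unit vector of block $b$. The generators form a compact set, and the coordinates of each sum to 1. Hence $\mathcal C$ is closed.

Suppose $\sigma\notin\mathcal C$. Then some linear functional is nonnegative on $\mathcal C$ and negative at $\sigma$. Write its coefficients on the coordinates $(b,1)$ and $(b,0)$ as the values $A_b(1)$ and $A_b(0)$ of an affine function $A_b$.

The value of this functional at a generator is $tA_{jH}(t)+(1-t)A_{lL}(t)$, so the lemma applies. With the resulting $\varphi$, its value at $\sigma$ is

$$\sum_b\mu_bd_bA_b(q_b)\ \ge\ \sum_b\mu_bd_b(\chi_b-q_b)\varphi(q_b)=E_F[d(h-q)\varphi(q)]\ \ge\ 0.$$

This is a contradiction.

Thus $\sigma=S(V)$, where $V$ is a nonnegative combination of finitely many matrices $\xi\xi^\top$. A block with share zero has a zero row in $V$ and can be deleted. On the remaining blocks, $W_{bc}=V_{bc}/(\mu_b\mu_c)$ has the stated form. By (9) the model has profile $F$ and allocation $h$. ∎

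**Proof of Theorem 2(b).** The allocations that satisfy (4) form a compact convex set containing $h=q$. So $I(F)$ is a closed interval containing $\theta_{\rm A}$.

Since $\Phi$ is a cone, $\inf_{\varphi\in\Phi}E_F[d(h-q)\varphi(q)]$ equals 0 when (4) holds and $-\infty$ otherwise. Therefore

$$\max_{r\in I(F)}\pm(r-\theta_{\rm A})=\max_{h\in[0,1]^J}\ \inf_{\varphi\in\Phi}E_F\big[(h-q)(d\,\varphi(q)\pm1)\big].$$

The objective is affine in $h$. It is also affine in the vector $(\varphi(q_j))_j$, which ranges over a convex set. We may thus exchange the maximum and the infimum. Maximizing at each atom, with $\max_{0\le h\le1}(h-q)u=\ell_q(u)$, gives (5). ∎

**Proof of Theorem 2(c).** Section 3 showed that (3) is necessary. Given (3), take the blocks and the vector $\sigma$ from the sufficiency proof. For $x,x'\in\{0,1\}$ put $R_{xx'}=\sum_{b:\chi_b=x}\sigma_{bx'}$. Then (3) says that $R_{10}=R_{01}$. The matrix

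$$V_{bc}=\frac{\sigma_{b\chi_c}\,\sigma_{c\chi_b}}{R_{\chi_b\chi_c}},$$

with $0/0=0$, is symmetric and nonnegative, and it satisfies (9). Define $W$ from $V$ as before. ∎

**Proof of (6).** Take $M\in\mathcal A(F)$, and let $E$ denote the average over a random person, whose membership indicator is $\chi$. Since $\chi\in\{0,1\}$,

$$(\chi-q)^2=q(1-q)-(\chi-q)(2q-1).$$

Applying (4) with $\varphi(t)=2t-1$ gives $E[d(\chi-q)^2]\le E[dq(1-q)]$. By (3), $r-\theta_{\rm A}=E[(\chi-q)(1-d/E[d])]$. The Cauchy–Schwarz inequality now yields

$$(r-\theta_{\rm A})^2\le E[d(\chi-q)^2]\ E\Big[\frac{(1-d/E[d])^2}d\Big]\le E[dq(1-q)]\Big(E[1/d]-\frac1{E[d]}\Big).\qquad∎$$

## D Convergence of the midpoint estimator

**Proof of Theorem 3.** The lower bound follows from Theorems 1(b) and 2(b).

For the upper bound put $\eta=n^{-1/2}+\lambda^{-1/2}$. Let $(d_i,q_i)$ be the atom of respondent $i$, and write $x_i=d_i/E_F[d]$ and $\hat x_i=\hat D_i/\bar D$. The $x_i$ are bounded, because $F$ is fixed. The variance calculations in Appendix A and the bound (7) give

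$$\frac{\bar D}\lambda=E_F[d]+O_p(\eta),\qquad\frac1n\sum_i|\hat x_i-x_i|=O_p(\eta),\qquad\frac1n\sum_i|T_i-q_i|=O_p(\eta).$$

In particular $\tau\to\infty$ and $\tau\eta\to0$ in probability.

The function $\ell_q(u)=\max\{u,0\}-qu$ is 1-Lipschitz in $u$ and $|u|$-Lipschitz in $q$. So for every $\varphi\in\Phi_\tau$,

$$\big|\ell_{T_i}(\hat x_i\varphi(T_i)\pm1)-\ell_{q_i}(x_i\varphi(q_i)\pm1)\big|\le\tau|\hat x_i-x_i|+(2\tau x_i+1)|T_i-q_i| .$$

Also $0\le\ell_{q_i}(x_i\varphi(q_i)\pm1)\le\tau x_i+1$, and the sample frequency of atom $j$ is $m_j+O_p(n^{-1/2})$. Hence, uniformly over $\Phi_\tau$, the objective that defines $\hat B_\pm$ is within $(\tau+1)O_p(\eta)=o_p(1)$ of

$$E_F\Big[\ell_q\Big(\frac{d}{E_F[d]}\varphi(q)\pm1\Big)\Big].$$

The sets $\Phi_\tau$ increase to the cone $\Phi$, which absorbs the factor $1/E_F[d]$. So the infimum of the last expression over $\Phi_\tau$ decreases to $B_\pm$ as $\tau\to\infty$. Thus $\hat B_\pm\to B_\pm$ in probability.

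By (2), $\hat r_{\rm mid}$ then converges in probability to the midpoint of $I(F)$. It is bounded, and it has the same distribution under all $M\in\mathcal A(F)$. Its worst-case RMSE therefore tends to $|I(F)|/2$. ∎

## E Derivations for the two-group model

Suppose $F$ has two atoms, with $q_1>q_2$. The solutions of (3) are

$$h_1=q_1+\frac x{m_1d_1},\qquad h_2=q_2-\frac x{m_2d_2}.$$

Condition (4) becomes $x\{\varphi(q_1)-\varphi(q_2)\}\ge0$ for all $\varphi\in\Phi$. This is equivalent to $x\ge0$, because the members of $\Phi$ are nondecreasing and include $\varphi(t)=t$. The prevalence is affine in $x$. We obtain the following rule.

> **Two-atom rule.** One endpoint of $I(F)$ is $\theta_{\rm A}$. The other is the prevalence at $x=\min\{m_1d_1(1-q_1),\ m_2d_2q_2\}$. There $h_1=1$ if the first term is the minimum, and $h_2=0$ if the second is.

**Proof of Theorem 4.** Direct calculation gives

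$$\rho=\frac{r(1-r)(W_{HH}W_{LL}-W_{HL}^2)}{d_Hd_L}>0,$$

and $\rho<1$ because $q_L>0$.

By definition $\theta_{\rm A}=q_L+\rho r$. By (3), $\theta_{\rm R}=rd_H/E_F[d]$. This is also the weight of $q_H$ in the average $E_F[dq]/E_F[d]$, so $\theta_{\rm R}=q_L+\rho\,\theta_{\rm R}$. Eliminating $q_L$ gives $\theta_{\rm A}-r=(1-\rho)(\theta_{\rm R}-r)$.

In the two-atom rule both terms of the minimum equal $r(1-r)W_{HL}$. So the second endpoint has allocation $(1,0)$ and prevalence $r$.

If $d_H\ne d_L$, then $\theta_{\rm R}\ne r$, and $\theta_{\rm A}$ lies strictly between them. The three limiting worst-case biases are $|\theta_{\rm A}-r|/2$, $|\theta_{\rm A}-r|$ and $|\theta_{\rm R}-r|$. ∎

**Proof of Theorem 5(a).** For $0\le\theta\le1-r_K$, let $F_\theta$ be the distribution under $G$ of

$$(d,q)=\Big(y+(1-\theta)z,\ \frac y{y+(1-\theta)z}\Big).$$

A model with prevalence $\theta$ produces $G$ if and only if its profile is $F_\theta$. Therefore

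$$\theta\in I_K(G)\iff\theta\in I(F_\theta),\qquad\text{and}\qquad\theta_{\rm A}(F_\theta)-\theta=(1-\theta)\{1-\psi(\theta)\}. \tag{11}$$

Under the hypotheses, $\psi$ is continuous and strictly increasing, with $\psi(0)<1<\psi(1-r_K)$. So the root $\theta_{\rm S}$ exists and is unique. By (11) and Theorem 1(a), it lies in $I_K(G)$.

The terms of $\hat\psi(\theta)$ are independent and bounded by $1/r_K$. Given the respondent's block, $(Y_{iH},\hat D_i)/\lambda\to(y,z)\ne(0,0)$ in probability. Hence $\hat\psi(\theta)\to\psi(\theta)$ in probability for each $\theta$. The function $\hat\psi$ is nondecreasing, so convergence at points on either side of $\theta_{\rm S}$ gives $\hat r_{\rm S}\to\theta_{\rm S}$. The factor of two follows as in Theorem 1(b). ∎

**Proof of Theorem 5(b).** The distribution $G$ puts mass $r$ on $(ra,1)$ and mass $1-r$ on $(r,a)$. So $F_\theta$ has two atoms, with $q_1>q_2$ and

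$$d_1=ra+1-\theta,\qquad d_2=r+(1-\theta)a,\qquad d_2-d_1=(a-1)(1-r-\theta).$$

Expanding gives

$$1-\psi(\theta)=\frac{Q(\theta)}{d_1d_2},\qquad Q(0)>0,\qquad Q(r)=-r(a-1)(1-2r)<0 .$$

Thus $\psi(1-r_K)>\psi(r)>1$. Part (a) applies, $\theta_{\rm S}<r$, and $\theta_{\rm S}$ is the smaller root of $Q$.

We now apply the two-atom rule to $F_\theta$. The two terms of the minimum are $r(1-\theta)$ and $r(1-r)$. Identity (3) reads

$$rd_1h_1+(1-r)d_2h_2=r(ra+1-r).$$

Suppose $\theta\le r$. Then $d_1<d_2$, so the prevalence increases with $x$ and $\theta_{\rm A}(F_\theta)$ is the lower endpoint. The upper endpoint has $h_2=0$ and equals $U=r(ra+1-r)/d_1$. We have

$$U-\theta=\frac{(r-\theta)(ra+1-r-\theta)}{d_1}\ge0 .$$

So $\theta\in I(F_\theta)$ if and only if $\theta\ge\theta_{\rm A}(F_\theta)$. By (11) this means $\theta\ge\theta_{\rm S}$.

Suppose $\theta>r$. Then $\theta_{\rm A}(F_\theta)<\theta$ by (11). The other endpoint has $h_1=1$ and equals $r+r(\theta-r)/d_2$. This is less than $\theta$, because $d_2>r$. So $\theta\notin I(F_\theta)$. The two cases together give $I_K(G)=[\theta_{\rm S},r]$.

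The limit of RR in this design is

$$\theta^*=\frac{E_G[y]}{E_G[z]}=\frac{r(ra+1-r)}{r+(1-r)a}<r .$$

It satisfies $\theta_{\rm R}(F_{\theta^*})=\theta^*$. Under $F_{\theta^*}$ we have $d_1<d_2$ and $q_1>q_2$, so $d$ and $q$ have negative covariance. Hence $\theta_{\rm A}(F_{\theta^*})>\theta^*$, and (11) gives $\theta^*<\theta_{\rm S}$.

The limit of RA is $E_G[\min\{1,y/z\}]=r\min\{1,ra\}+r(1-r)/a$. If $ra>1$, then $a>(1-r)/r$ and the limit exceeds $r$. If $ra\le1$, the limit is

$$E_G[y/z]=r+\frac{r(a-1)\{(a+1)r-1\}}a,$$

as in Kunke et al. (2023). This is at most $r$ exactly when $a\le(1-r)/r$. It is at least $\theta_{\rm S}$, because Jensen's inequality gives

$$1=\psi(\theta_{\rm S})=E_G\Big[\frac1{y/z+1-\theta_{\rm S}}\Big]\ge\frac1{E_G[y/z]+1-\theta_{\rm S}} .\qquad∎$$
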